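\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\Pol}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}

\title{Proving the Inapproximability of Direct Control Sets\\ Using Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who wants a game to move to a target equilibrium may force some players to switch first. These players form a direct control set if switching then becomes a best response for everyone else. Polevoy and Schweichhart proved that, for $n$-player games with utilities given by a polynomial-time oracle, a smallest such set cannot be approximated within factor $n^{1-\epsilon}$ in polynomial time, for any $\epsilon>0$, unless $\Pol=\NP$. This holds even when every player has two strategies and play starts at an equilibrium. Their proof imports the factor from a theorem of Yannakakis on vertex deletion. We give a short proof of the full statement that uses only the NP-hardness of satisfiability. All the players in our game share one utility function, so the same bound follows for potential games given by such an oracle.
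\end{abstract}

\section{Introduction}

A community can be stuck with a convention that nobody gains from abandoning alone, such as an outdated standard. An outsider who prefers another convention can try to change the payoffs. She can also leave them as they are and recruit several members to switch, so that the others want to follow. Since recruiting is costly, she would like to know how few recruits suffice.

Polevoy and Schweichhart~\cite{PS} formalised this question as the direct control set problem. Their central hardness theorem says that, with utilities given by a polynomial-time oracle, approximating the fewest recruits among $n$ players within factor $n^{1-\epsilon}$ is NP-hard. They prove it by embedding in a game a graph problem that Yannakakis~\cite{Yan} had shown to be this hard to approximate. A reader who wants to see where the factor comes from must therefore follow a second reduction.

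We show that the game can create the factor by itself. Let every player pay a fine equal to the number of players who have switched, and waive the fine when all have switched. Then nobody wants to switch unless she is the last, so the planner needs $n-1$ recruits. Now waive the fine also when those who have switched, less one, encode a satisfying assignment of a given formula. Recruiting such an assignment is then enough, however large $n$ is. The proof consists of checking these two statements and taking $n$ large.

Section~\ref{Sec:model} recalls the model, and Section~\ref{Sec:rel} describes the earlier proof and the ideas we borrow. We prove the theorem in Section~\ref{Sec:hard}, apply it to potential games in Section~\ref{Sec:pot}, and conclude in Section~\ref{Sec:concl}.

\section{Model}\label{Sec:model}

We use the model of~\cite{PS}. A \emph{game} $G$ has players $N=\set{1,\ldots,n}$, where player $i$ has a finite strategy set $S_i$ and a utility function $u_i\colon S_1\times\cdots\times S_n\to\mathbb{R}$. A strategy of $i$ is a \emph{best response} in a profile if it maximises $u_i$ while the other players' strategies stay fixed. A profile is a \emph{Nash equilibrium} if everyone plays a best response in it.

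\begin{defin}\label{def:dcs}
Let $s$ be a profile of $G$ and let $d$ be a Nash equilibrium. A set $A\subseteq N$ is a \textbf{direct control set} with respect to $G$, $s$ and $d$ if $d_i$ is a best response of every $i\notin A$ in the profile where the members of $A$ follow $d$ and the others follow $s$.
\end{defin}

\begin{defin}
The \textbf{direct control set problem} asks, given $G$, $s$ and $d$, for a direct control set of minimum size. An algorithm \textbf{approximates it within factor $r$} if it always returns a direct control set of size at most $r$ times the minimum.
\end{defin}

The players may also carry weights. We prove hardness for unit weights, which covers that version too.

\begin{remark}[Representation]\label{rem:rep}
As in~\cite{PS}, the input lists the strategies of each player, and an oracle computes $u_i(x)$ for a given player $i$ and profile $x$ in polynomial time. A reduction has to supply a polynomial-time algorithm that implements this oracle.
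\end{remark}

\subsection{Basic Properties}

When every strategy set is $\set{0,1}$, we identify a profile with the set $X\subseteq N$ of players who play $1$. In this notation, Definition~\ref{def:dcs} reads as follows.

\begin{observation}\label{obs:bin}
For $s=\emptyset$ and $d=N$, a set $A$ is a direct control set if and only if $u_i(A\cup\set{i})\geq u_i(A)$ for every $i\notin A$.
\end{observation}

\section{Related Work}\label{Sec:rel}

One way to steer players is to pay them. Monderer and Tennenholtz~\cite{MT} implement desired outcomes by promising payments, and Huang et al.~\cite{HWWZ} study the cheapest rewards that lead from one equilibrium to another over several rounds. Another way is to dictate the actions of some players. Como, Durand and Fagnani~\cite{CDF} do so in binary supermodular games and prove their problem NP-complete by a reduction from 3-SAT. Their uncontrolled players may switch one after another, whereas a direct control set has to convince them all at once.

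The closest work is that of Polevoy and Schweichhart~\cite{PS}. Theorem~\ref{the:main} below is theirs, apart from the restriction to a common utility, and theirs is the only earlier proof we know of. They start from the problem of deleting the fewest vertices of a connected graph so as to leave a tree, and build a game on the vertices whose utilities test for such a deletion. They then invoke the $n^{1-\epsilon}$ inapproximability of that problem~\cite{Yan}. We keep their device of letting the utility check a certificate encoded by the players who have switched. They also exhibit, separately, games that need $n-1$ controlled players.

Our other ingredients are standard. Utilities that evaluate Boolean formulas or circuits are a familiar source of hardness in succinct games; see Schoenebeck and Vadhan~\cite{SV}. Proving inapproximability by making every solution of a negative instance very expensive goes back at least to Sahni and Gonzalez~\cite{SG}, and Halld\'orsson~\cite{Hal} obtained the factor $n^{1-\epsilon}$ for minimum independent dominating set by padding a reduction from satisfiability. Our contribution is the particular game below, in which padding amounts to adding players.

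\section{Hardness}\label{Sec:hard}

The only outside fact we use is that deciding whether a Boolean formula is satisfiable is NP-hard~\cite{Cook}.

\begin{theorem}\label{the:main}
Fix $\epsilon>0$, and let games be represented as in Remark~\ref{rem:rep}. Unless $\Pol=\NP$, no polynomial-time algorithm approximates the direct control set problem within factor $n^{1-\epsilon}$. This remains true when $s$ and $d$ are both Nash equilibria, every player has two strategies, and all the players have the same utility function.
\end{theorem}

\begin{proof}
Let $\varphi$ be a formula of length $m$, with variables among $x_1,\ldots,x_m$. Take $n=(m+2)^{\lceil 1/\epsilon\rceil}$ players, each with strategies $\set{0,1}$. Say that $X\subseteq N$ \emph{satisfies} $\varphi$ if $\varphi$ holds when exactly the variables with indices in $X$ are true. Give every player the utility
\[
u(X)=
\begin{cases}
0 & \text{if } X=N, \text{ or } X\setminus\set{j} \text{ satisfies } \varphi \text{ for some } j\in X,\\
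-\abs{X} & \text{otherwise.}
\end{cases}
\]
The reduction and the oracle take polynomial time, since $n$ is polynomial in $m$ and computing $u$ requires at most $n$ evaluations of $\varphi$. The profiles $s=\emptyset$ and $d=N$ are Nash equilibria, since both give the highest possible utility, $0$. We now apply Observation~\ref{obs:bin}.

\emph{If $\varphi$ is satisfiable}, some $A\subseteq\set{1,\ldots,m}$ satisfies it. Every $i\notin A$ has $u(A\cup\set{i})=0\geq u(A)$, as the choice $j=i$ shows. So there is a direct control set of size at most $m$.

\emph{If $\varphi$ is unsatisfiable}, then $u(X)=-\abs{X}$ for all $X\neq N$. Hence $u(A\cup\set{i})<u(A)$ whenever $\abs{A}\leq n-2$ and $i\notin A$. So every direct control set has size at least $n-1$.

An $n^{1-\epsilon}$-approximation thus returns at least $n-1$ players in the second case, and at most
\[
m\,n^{1-\epsilon}\;\leq\;\frac{mn}{m+2}\;=\;n-\frac{2n}{m+2}\;\leq\; n-2
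\]
players in the first. The size of its output decides whether $\varphi$ is satisfiable.
\end{proof}

The exponent is best possible: returning $\emptyset$ when it is a direct control set, and $N$ otherwise, approximates within factor $n$. The hardness also does not depend on ties or on instances whose optimum is zero.

\begin{remark}
Before the construction, conjoin $\varphi$ with a fresh variable, so that $\emptyset$ does not satisfy it. Also raise $u(N)$ to $1$. Then $u(\set{i})=-1<u(\emptyset)$ and $u(N\setminus\set{i})\leq 0<u(N)$ for every $i$, so both equilibria are strict and $\emptyset$ is not a direct control set. In the satisfiable case, an inclusion-minimal satisfying set $A$ has $u(A)=-\abs{A}<0=u(A\cup\set{i})$ for all $i\notin A$, so every uncontrolled player strictly prefers to switch. The unsatisfiable case does not involve $u(N)$ and is unchanged.
\end{remark}

\section{Potential Games}\label{Sec:pot}

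A game is a \emph{potential game}~\cite{MS} if some function on the profiles changes, under every unilateral deviation, by exactly as much as the deviator's utility. For this class, \cite{PS} states NP-hardness of constant-factor approximation. A utility shared by all the players is itself a potential, so Theorem~\ref{the:main} gives the following.

\begin{corollary}
Fix $\epsilon>0$. Unless $\Pol=\NP$, no polynomial-time algorithm approximates the direct control set problem within factor $n^{1-\epsilon}$ in potential games represented as in Remark~\ref{rem:rep}, even when every player has two strategies and $s$ and $d$ both maximise the potential.
\end{corollary}

\section{Conclusions and Future Work}\label{Sec:concl}

We derived the $n^{1-\epsilon}$ inapproximability of direct control sets, in the oracle model of~\cite{PS}, by a single reduction from satisfiability. The gap arises because a small group can convince any number of other players, while in its absence the planner has to control everybody but one.

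Our proof, like the original one, uses the freedom to choose any efficiently computable utility. Every finite potential game is isomorphic to a congestion game~\cite{MS}, but the conversion may need exponentially many resources. The corollary therefore does not cover congestion games whose resources are listed explicitly, and an equally short argument for that representation would be of interest.

\end{document}
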